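# A Short Proof of the Convergence Rate for Generalized Spatially Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kim and Wang (2020) gave an almost sure $L_2$ convergence rate for penalized bivariate spline estimators in spatially varying coefficient models with an exponential-family response. This article proves that rate from two short lemmas, one using a single convexity comparison and the other the scalar Bernstein inequality. We work in their model and under their assumptions, with splines of smoothness $r=0$ or degree $d\ge 3r+2$. Their statement leaves this degree condition implicit, and the rate fails in general without it. The proof gives the same rate in the supremum norm. It also needs curvature bounds only on compact sets, so it covers logistic, Poisson and negative binomial regression.

**KEYWORDS:** Bivariate penalized spline; Convexity; Quasi-likelihood; Stable local basis; Uniform convergence

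## 1. Introduction

Varying coefficient models (Hastie and Tibshirani 1993) let the effect of a covariate depend on an index, which for spatial data is the location. On irregular domains, splines over triangulations are a convenient way to estimate such effects; see Lai and Wang (2013) and Mu, Wang, and Wang (2018) for least squares fitting. Kim and Wang (2020) extended the approach to counts, binary outcomes and other responses through the generalized spatially varying coefficient model (GSVCM).

In that model the observations $(Y_i,\mathbf X_i,\mathbf S_i)$ are independent copies of $(Y,\mathbf X,\mathbf S)$. Here $\mathbf X=(1,X_1,\ldots,X_p)^\top$, and $\mathbf S$ lies in a bounded domain $\Omega\subset\mathbb R^2$. The response has conditional density

$$
f(y\mid \boldsymbol x,\boldsymbol s)=\exp\left[\sigma^{-2}\{y\xi-\mathcal B(\xi)\}+\mathcal C(y,\sigma^2)\right],\qquad \xi=\xi(\boldsymbol x,\boldsymbol s), \tag{1}
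$$

with mean $\mu=\mathcal B'(\xi)$ and variance $\sigma^2V(\mu)$, and

$$
g\{\mu(\boldsymbol x,\boldsymbol s)\}=\boldsymbol x^\top\boldsymbol\beta(\boldsymbol s),\qquad \boldsymbol\beta=(\beta_0,\ldots,\beta_p)^\top . \tag{2}
$$

As usual, the canonical parameter ranges over an open interval, and $g^{-1}$ maps $\mathbb R$ into the corresponding interval of means. The main theorem of Kim and Wang bounds the $L_2$ error of a spline estimator of $\boldsymbol\beta$. It allows any number $N\to\infty$ of triangles with $N\log n/n\to0$.

The difficulty is that the quasi-likelihood need only be strongly concave while the linear predictor stays bounded. The usual concavity argument (Huang 2001; Huang and Su 2021) secures boundedness by passing from the $L_2$ norm to the supremum norm. This costs a factor $N^{1/2}$, and under light penalization it leads to the condition $N^2/n\to0$. Cattaneo, Feng, and Shigida (2025) obtain uniform rates for a much wider class of losses. Up to logarithms, they need $N/n\to0$ when the basis decouples across cells, and $N^2/n\to0$ for connected bases such as splines. These results therefore do not reach the whole range of the theorem.

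We bound the supremum norm directly. Shrinking the spline coefficients near one triangle cannot improve a minimizer, and by convexity this fact gives a bound on that triangle. The only probabilistic input is a bound on the values of the criterion on each triangle, which is a problem of fixed dimension. The proof needs no empirical Hessian or Gram matrix, no matrix inverse, no population version of the estimator and no preliminary consistency step. The original proof is in an online supplement, which we have not consulted and do not use.

The ingredients have precedents. Exponential localization is classical for linear projections onto finite element spaces (Douglas, Dupont, and Wahlbin 1975; Crouzeix and Thomée 1987). Supremum norm bounds for least squares spline projections are due to von Golitschek and Schumaker (2002) and Huang (2003). Comparing a minimizer with a cut-off copy of itself is the standard route to Caccioppoli inequalities (Giaquinta and Giusti 1982). Local perturbations have also been applied recently to uniform rates for least squares estimators (arXiv:2612.09358). Our contribution is to combine exponential weights with such a comparison at the level of spline coefficients, where it works for a general convex criterion.

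Section 2 describes the estimator and states the results, and Section 3 concludes. The proofs follow as supplementary materials. Sections S.1–S.3 contain the whole proof of Theorem 1, and Section S.4 treats responses outside model (1).

## 2. Methodology

### 2.1. Bivariate Spline Approximation Over Triangulation

Let $\triangle=\triangle_n$ be a nonrandom triangulation of the polygonal domain $\Omega$ into $N$ triangles, and let $h=|\triangle|$ be the length of its longest edge. Write $\mathbb P_d$ for the polynomials of degree at most $d$. For fixed $0\le r<d$, the spline space is

$$
\mathbb S=\mathbb S^r_d(\triangle)=\{f\in C^r(\Omega): f|_T\in\mathbb P_d\ \text{for all } T\in\triangle\}.
$$

### 2.2. Penalized Quasi-Likelihood Method

Put $m=g^{-1}$ and $\rho_j=(m')^j/\{\sigma^2V(m)\}$ for $j=1,2$. As a function of the linear predictor, the quasi-likelihood $\ell(\eta,y)=\ell_Q\{m(\eta),y\}$ satisfies

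$$
\partial_\eta\ell(\eta,y)=\{y-m(\eta)\}\rho_1(\eta).
$$

Roughness is measured triangle by triangle, through $\mathcal E=\sum_T\mathcal E_T$ with $\mathcal E_T(f)=\int_T(f_{s_1s_1}^2+2f_{s_1s_2}^2+f_{s_2s_2}^2)$. Given $\lambda_0,\ldots,\lambda_p\ge0$, the estimator $\widehat{\boldsymbol\beta}$ maximizes

$$
\sum_{i=1}^n\ell\{\mathbf X_i^\top\boldsymbol b(\mathbf S_i),Y_i\}-\frac12\sum_{k=0}^p\lambda_k\mathcal E(b_k)\qquad\text{over }\boldsymbol b\in\mathbb S^{p+1}. \tag{3}
$$

### 2.3. Asymptotic Results

The assumptions are those of Kim and Wang (2020).

**(A1)** Each $\beta_k$ belongs to the Sobolev space $\mathcal W^{d+1,\infty}(\Omega)$.

**(A2)** The density of $\mathbf S$ lies between two positive constants on $\Omega$.

**(A3)** $\partial_\eta^2\ell(\eta,y)<0$ for all real $\eta$ and all $y$ in the range of the response. The functions $V$, $m$ and $m'$ are continuous, and $0<c_\rho\le\rho_2\le C_\rho$. Neither the conditional variance nor $g'(\mu)$ vanishes.

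**(A4)** The observations are iid. Given $(\mathbf X_i,\mathbf S_i)$, the error $\varepsilon_i=Y_i-\mu(\mathbf X_i,\mathbf S_i)$ has mean zero and a finite moment of order $2+\iota$, for some $\iota>1/2$.

**(A5)** $\mathbf X$ is bounded, and the eigenvalues of $\mathrm E(\mathbf X\mathbf X^\top\mid\mathbf S=\boldsymbol s)$ lie between two positive constants.

**(A6)** The ratio of $h$ to the smallest inradius in $\triangle$ is bounded.

**(A7)** $h\to0$, $\log n/(nh^2)\to0$ and $\lambda_{\max}/(nh^4)\to0$, where $\lambda_{\max}=\max_k\lambda_k$.

Assumption (A7) says exactly that the rate

$$
\kappa_n=\frac1h\left(\frac{\log n}{n}\right)^{1/2}+h^{d+1}+\frac{\lambda_{\max}}{nh^4}
$$

tends to zero.

**Theorem 1.** *In the GSVCM (1)–(2), assume (A1)–(A7), and let $r=0$ or $d\ge3r+2$. There is a constant $C$ such that, almost surely for all large $n$, criterion (3) has a maximizer and every maximizer satisfies*

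$$
\sum_{k=0}^p\|\widehat\beta_k-\beta_k\|_\infty\le C\kappa_n .
$$

*In particular,*

$$
\sum_{k=0}^p\|\widehat\beta_k-\beta_k\|_{L_2}=O_{\mathrm{a.s.}}(\kappa_n). \tag{4}
$$

*The bounds on $\rho_2$ in (A3) are needed only on compact intervals, with constants that may depend on the interval.*

Statement (4) is Theorem 1 of Kim and Wang. The last sentence matters for logistic regression and for log-linear Poisson and negative binomial regression, where $\inf_{\mathbb R}\rho_2=0$.

Kim and Wang discuss the degree condition in their Section 3.3 but do not list it in their theorem. It cannot be dropped. For $r\ge1$ and $d<3r+2$, the $L_2$ approximation order of $\mathbb S^r_d$ is at most $d$ on the three-direction mesh (de Boor and Jia 1993). With no penalty and $h\to0$ slowly, no estimator with values in $\mathbb S^{p+1}$ can then satisfy (4) for all smooth $\boldsymbol\beta$.

The proof uses model (1) only to obtain an exponential moment of $Y$. In the following two cases, (A4) is enough.

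**Proposition 1.** *Drop (1). Keep (2), the degree condition and (A1)–(A7), with the moment in (A4) bounded uniformly in $(\boldsymbol x,\boldsymbol s)$. Then (4) holds if either*

*(i) $nh^2\ge n^{2/(2+\iota)}\log n$ for large $n$, as is the case when $h\ge n^{-1/10}$; or*

*(ii) the link is canonical, meaning that $\rho_1$ is constant, and $\rho_2\ge c_\rho$ on all of $\mathbb R$.*

Outside model (1), we claim the rate only in these two cases. Section S.4 also shows that Theorem 1, with its local bounds on $\rho_2$, becomes false if (1) is simply deleted.

## 3. Conclusion

For $r=0$ or $d\ge3r+2$, the convergence rate in the GSVCM (1)–(2) under (A1)–(A7) follows from two facts. On each triangle, the criterion lies between two quadratics up to an error of order $\kappa_n^2$. Any convex criterion with this property has its minimizers uniformly of order $\kappa_n$. The second fact requires no differentiability, so it may also be useful for nonsmooth losses.

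## Supplementary Materials

### S.1. Preliminaries

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, the triangle or the sample. For vectors, $|\cdot|$ is the maximum norm, and $\|u\|_T=\sup_T|u|$.

By (A6), each triangle has diameter at most $h$ and contains a disc of radius $ch$. Hence $N\le Ch^{-2}$, and a disc of radius $th$ with $t\ge1$ meets at most $Ct^2$ triangles. Mapping $T$ to a fixed triangle and using the equivalence of norms on $\mathbb P_d$ gives

$$
ch^2\|f\|_T^2\le\int_Tf^2\le h^2\|f\|_T^2,\qquad \mathcal E_T(f)\le Ch^{-2}\|f\|_T^2\qquad(f\in\mathbb P_d). \tag{S1}
$$

We use three published results. The first two hold under (A6) when $r=0$ or $d\ge3r+2$.

**Approximation** (Lai and Schumaker 2007, chap. 10). Under (A1), there is $\widetilde{\boldsymbol\beta}\in\mathbb S^{p+1}$ with $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le Ch^{d+1}$.

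**Stable local basis** (Davydov and Schumaker 2002; Lai and Schumaker 2007, chaps. 5 and 11). There are a basis $\{B_j\}$ of $\mathbb S$, triangles $T_j\in\triangle$ and a constant $K$ independent of $n$ such that:

- $\|B_j\|_\infty\le K$, and $B_j$ vanishes at distance greater than $Kh$ from $T_j$;
- every $f=\sum_j\gamma_jB_j$ satisfies $|\gamma_j|\le K\|f\|_{T_j}$;
- each triangle equals $T_j$ for at most $K$ indices $j$.

This is the basis dual to a stable local minimal determining set, so $\gamma_j$ is one of the Bernstein coefficients of $f$ on $T_j$. For $r=0$, the determining set consists of all domain points.

**Bernstein's inequality** (Boucheron, Lugosi, and Massart 2013, Theorem 2.10). Let $Z_1,\ldots,Z_n$ be independent, with $\sum_i\mathrm E|Z_i|^k\le k!\,vb^{k-2}/2$ for all integers $k\ge2$. For $x>0$, with probability at least $1-2e^{-x}$,

$$
\Big|\sum_i(Z_i-\mathrm EZ_i)\Big|\le\sqrt{2vx}+bx .
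$$

### S.2. Two Lemmas

**Lemma 1.** *Fix $c_1,c_2>0$. For each $T\in\triangle$, let $F_T:\mathbb P_d^{p+1}\to\mathbb R$ be convex, with*

$$
c_1\|u\|_T^2-\kappa^2\le F_T(u)\le c_2\|u\|_T^2+\kappa^2\qquad\text{whenever }\|u\|_T\le1. \tag{S2}
$$

*There are constants $c$ and $C$ such that, if $0\le\kappa\le c$, then $F(u)=\sum_TF_T(u|_T)$ attains its minimum on $\mathbb S^{p+1}$ and every minimizer satisfies $\|u\|_\infty\le C\kappa$.*

*Proof.* Expand $u=\sum_j\gamma_jB_j$ with $\gamma_j\in\mathbb R^{p+1}$. Write $j\sim T$ if $B_j$ is not identically zero on $T$. Each $T$ is related to at most $C$ indices, and each index to at most $C$ triangles.

Let $u$ be any minimizer of the continuous function $F$ over the compact box $\mathcal Q=\{\max_j|\gamma_j|\le1\}$. Fix a triangle $T^*$, let $z_T$ be the centroid of $T$, and set

$$
w_T=\exp(-\delta|z_T-z_{T^*}|/h),\qquad w_j=w_{T_j},
$$

with $\delta\in(0,1]$ to be chosen. If $j\sim T$, then $|z_T-z_{T_j}|\le(K+2)h$. Hence $w_T\le Cw_j$ and $|1-w_j/w_T|\le C\delta$, with $C$ independent of $\delta$.

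The shrunken spline $u'=\sum_j(1-w_j)\gamma_jB_j$ lies in $\mathcal Q$. On each $T$ it is a convex combination:

$$
u'=(1-w_T)u+w_Te_T,\qquad e_T=\sum_{j\sim T}(1-w_j/w_T)\gamma_jB_j .
$$

Therefore $F(u)\le F(u')\le\sum_T\{(1-w_T)F_T(u)+w_TF_T(e_T)\}$, that is,

$$
\sum_Tw_TF_T(u)\le\sum_Tw_TF_T(e_T). \tag{S3}
$$

The remainders are small. Indeed, $\|e_T\|_T\le C\delta\max_{j\sim T}|\gamma_j|\le C\delta$, and stability of the basis gives

$$
\sum_Tw_T\|e_T\|_T^2\le C\delta^2\sum_jw_j|\gamma_j|^2\le C\delta^2\sum_Tw_T\|u\|_T^2 .
$$

We may assume that $\|\sum_j|B_j|\|_\infty\le1$, by dividing all the $B_j$ by one constant at the outset and enlarging $K$. Then $\|u\|_T\le1$. Now fix $\delta$ so small that $\|e_T\|_T\le1$ and the last factor $C\delta^2$ is at most $c_1/(2c_2)$. Applying (S2) to both sides of (S3) yields

$$
\frac{c_1}2\sum_Tw_T\|u\|_T^2\le2\kappa^2\sum_Tw_T\le C\kappa^2\sum_{k\ge0}(k+1)^2e^{-\delta k}\le C\kappa^2 .
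$$

Since $w_{T^*}=1$ and $T^*$ is arbitrary, $\|u\|_\infty\le C\kappa$.

For small $\kappa$ this gives $|\gamma_j|\le KC\kappa<1$. Thus every minimizer over $\mathcal Q$ is interior, and by convexity it is a global minimizer. No global minimizer lies outside $\mathcal Q$, since the segment joining it to $u$ would contain a minimizer on the boundary of $\mathcal Q$. ∎

We apply Lemma 1 to the negative of criterion (3), centered at $\widetilde{\boldsymbol\beta}$. For a triangle $T$ and $u\in\mathbb P_d^{p+1}$, put $\widetilde\eta_i=\mathbf X_i^\top\widetilde{\boldsymbol\beta}(\mathbf S_i)$, $t_i=\mathbf X_i^\top u(\mathbf S_i)$ and $I_i=1\{\mathbf S_i\in T\}$. Define

$$
Z_i(u)=I_i\{\ell(\widetilde\eta_i,Y_i)-\ell(\widetilde\eta_i+t_i,Y_i)\}
=I_i\int_0^{t_i}\{m(\widetilde\eta_i+t)-Y_i\}\rho_1(\widetilde\eta_i+t)\,dt, \tag{S4}
$$

and let $F_T=L_T+P_T$, where

$$
L_T(u)=\frac1{nh^2}\sum_{i=1}^nZ_i(u),\qquad
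P_T(u)=\frac1{2nh^2}\sum_{k=0}^p\lambda_k\{\mathcal E_T(\widetilde\beta_k+u_k)-\mathcal E_T(\widetilde\beta_k)\}.
$$

Each $F_T$ is convex, by (A3) and because $\mathcal E_T$ is a nonnegative quadratic form.

**Lemma 2.** *Under the hypotheses of Theorem 1, there are constants $c_1$, $c_2$ and $C$ such that, almost surely for all large $n$, every $F_T$ satisfies (S2) with $\kappa=C\kappa_n$.*

*Proof.* Let $\|u\|_T\le1$. By (A1) and (A5), the true predictor $\eta_i^0=\mathbf X_i^\top\boldsymbol\beta(\mathbf S_i)$ and all arguments of $m$ and $\rho_1$ in (S4) lie in a fixed compact interval $J$. On $J$, the functions $m'$ and $\rho_1$ are continuous, and their product $\rho_2$ is positive. They therefore have one common sign on $J$ and are bounded away from zero and infinity in absolute value.

*Step 1: the mean.* Conditioning on $(\mathbf X_i,\mathbf S_i)$ replaces $Y_i$ in (S4) by $m(\eta_i^0)=m(\widetilde\eta_i)+O(h^{d+1})$. With $m(\widetilde\eta_i)$ in place of $Y_i$, the mean value theorem puts the integral between $ct_i^2$ and $Ct_i^2$. The remainder is $O(h^{d+1}\|u\|_T)$. By (A2), (A5) and (S1),

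$$
\mathrm EI_i\le Ch^2,\qquad ch^2\|u\|_T^2\le\mathrm E(I_it_i^2)\le Ch^2\|u\|_T^2 .
$$

Hence

$$
c\|u\|_T^2-C\kappa_n\|u\|_T\le\mathrm EL_T(u)\le C\|u\|_T^2+C\kappa_n\|u\|_T . \tag{S5}
$$

*Step 2: the fluctuation.* Under (1),

$$
\mathrm E(e^{tY}\mid\mathbf X,\mathbf S)=\exp[\{\mathcal B(\xi+\sigma^2t)-\mathcal B(\xi)\}/\sigma^2],
$$

and $\xi$ stays in the compact subset $(\mathcal B')^{-1}\{m(J)\}$ of the open parameter interval. The right side is thus uniformly bounded for small $|t|$. It follows that $\mathrm E\{(1+|Y|)^k\mid\mathbf X,\mathbf S\}\le k!\,C^k$ for all $k\ge1$.

For $u$ and $u'$ in the unit ball of $\|\cdot\|_T$, formula (S4) gives

$$
|Z_i(u)-Z_i(u')|\le CI_i(1+|Y_i|)\|u-u'\|_T . \tag{S6}
$$

Taking $u'=0$ shows that Bernstein's inequality applies with $b=C\|u\|_T$ and $v=2nh^2b^2$. Let $D=\dim\mathbb P_d^{p+1}$ and $x=(2D+3)\log n$. Since $\log n/(nh^2)\to0$, for each fixed $T$ and $u$ we have

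$$
|L_T(u)-\mathrm EL_T(u)|\le C\kappa_n\|u\|_T
$$

outside an event of probability at most $2n^{-2D-3}$.

The unit ball has an $n^{-2}$-net of at most $(3n^2)^D$ points, and $N\le n$ for large $n$. The probability of a failure at some net point of some triangle is therefore $O(n^{-2})$. By the Borel–Cantelli lemma, almost surely there is no failure for large $n$.

By (S6) and the strong law for $n^{-1}\sum_i|Y_i|$, all the functions $L_T-\mathrm EL_T$ are eventually $Ch^{-2}$-Lipschitz on their unit balls. Moving to the nearest net point costs at most $Ch^{-2}n^{-2}+C\kappa_nn^{-2}\le C\kappa_n^2$. So, almost surely for large $n$,

$$
|L_T(u)-\mathrm EL_T(u)|\le C\kappa_n\|u\|_T+C\kappa_n^2\qquad\text{for all }T\text{ and }\|u\|_T\le1. \tag{S7}
$$

*Step 3: the penalty.* The Cauchy–Schwarz inequality, (S1) and the boundedness of $\widetilde{\boldsymbol\beta}$ give

$$
|P_T(u)|\le\frac{\lambda_{\max}}{2nh^2}\sum_k\{\mathcal E_T(2\widetilde\beta_k+u_k)\,\mathcal E_T(u_k)\}^{1/2}
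\le\frac{C\lambda_{\max}}{nh^4}\|u\|_T\le C\kappa_n\|u\|_T . \tag{S8}
$$

Combine (S5), (S7) and (S8), and use $C\kappa_n\|u\|_T\le\frac c2\|u\|_T^2+\frac{C^2}{2c}\kappa_n^2$. This gives (S2). ∎

### S.3. Proof of Theorem 1

Almost surely no $\mathbf S_i$ lies on an edge of any $\triangle_n$. Then $nh^2F(u)$ is the value of (3) at $\widetilde{\boldsymbol\beta}$ minus its value at $\widetilde{\boldsymbol\beta}+u$. So $\widehat{\boldsymbol\beta}$ maximizes (3) exactly when $\widehat{\boldsymbol\beta}-\widetilde{\boldsymbol\beta}$ minimizes $F$.

Since $\kappa_n\to0$, Lemmas 1 and 2 show that, almost surely for large $n$, a maximizer exists and every maximizer satisfies $\|\widehat{\boldsymbol\beta}-\widetilde{\boldsymbol\beta}\|_\infty\le C\kappa_n$. Adding $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le Ch^{d+1}$ proves the uniform bound. As $\Omega$ is bounded, (4) follows. ∎

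### S.4. Responses Outside the Exponential Family

This section is not needed for Theorem 1.

*Proof of Proposition 1.* Let $M=n^{1/(2+\iota)}$ and $Y_i'=Y_i1\{|Y_i|\le M\}$. Since $\mathrm E|Y|^{2+\iota}<\infty$, almost surely $Y_i'=Y_i$ for all $i\le n$ once $n$ is large. Also,

$$
|\mathrm E(Y_i'-Y_i\mid\mathbf X_i,\mathbf S_i)|\le CM^{-1-\iota}\le Cn^{-1/2}.
$$

(i) Use $Y_i'$ in the integral (S4). This changes $\mathrm EL_T(u)$ by at most $Cn^{-1/2}\|u\|_T$, so (S5) persists. Bernstein's inequality applies with $v=Cnh^2\|u\|_T^2$ and $b=CM\|u\|_T$. By hypothesis $M\log n/(nh^2)\le\kappa_n$, so (S7) persists too. The rest of the proof is unchanged.

(ii) Now $-\partial_\eta^2\ell=\rho_2\ge c_\rho$ everywhere. Hence, for every $u$,

$$
Z_i(u)\ge I_i\left[\rho_1\{m(\widetilde\eta_i)-m(\eta_i^0)-\varepsilon_i\}t_i+c_\rho t_i^2/2\right]. \tag{S9}
$$

Step 2 applies to the variables $I_it_i^2$, which satisfy (S6) without the factor $1+|Y_i|$. By homogeneity and (S1), almost surely for large $n$,

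$$
c\|u\|_{L_2}^2\le n^{-1}\sum_it_i^2\le C\|u\|_{L_2}^2\qquad\text{for all }u\in\mathbb S^{p+1}.
$$

Write $t_i=\langle\phi_i,u\rangle_{L_2}$ with $\phi_i\in\mathbb S^{p+1}$. By (S1), $\|\phi_i\|_{L_2}\le C/h$. Consider independent centered vectors in a Hilbert space, with norms at most $b$ and second moments summing to at most $v$. The norm of their sum exceeds $C(\sqrt{vx}+bx)$ with probability at most $2e^{-x}$ (Pinelis 1994, Theorem 3.4). Apply this to $\{Y_i'-\mathrm E(Y_i'\mid\mathbf X_i,\mathbf S_i)\}\phi_i$ with $v=Cn/h^2$, $b=CM/h$ and $x=2\log n$. Almost surely for large $n$, we get $\|n^{-1}\sum_i\varepsilon_i\phi_i\|_{L_2}\le C\kappa_n$.

Finally, (S1) gives

$$
\mathcal E(\widetilde\beta_k+u_k)-\mathcal E(\widetilde\beta_k)\ge-2\{\mathcal E(\widetilde\beta_k)\mathcal E(u_k)\}^{1/2}\ge-Ch^{-4}\|u\|_{L_2}.
$$

Summing (S9) over $i$ and $T$ and adding the penalty yields $h^2F(u)\ge c\|u\|_{L_2}^2-C\kappa_n\|u\|_{L_2}$. Since $F(0)=0$, minimizers exist and have $L_2$ norm at most $C\kappa_n$. The approximation bound then gives (4). ∎

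*A counterexample without (1).* Take $p=0$, $\beta_0=0$, $m=\operatorname{arsinh}$, $\sigma^2=1$ and $V=1/\cosh$. Then $\rho_1=1$, and $\rho_2=m'$ is bounded above and below on compact intervals. Let $Y$ be independent of $\mathbf S$, with a standardized Pareto law of tail index 4. Thus $Y$ is bounded below, and (A4) holds with $\iota=1$. Use $d=1$, $r=0$, $\lambda_0=0$ and $nh^2\asymp\log^2n$.

Almost surely for large $n$, each triangle contains $O(\log^2n)$ sites and some $Y_{i^*}$ with $i^*\le n$ exceeds $n^{1/5}$. Choose a hat function $B$ with $B(\mathbf S_{i^*})\ge1/3$. Any maximizer satisfies the score equation

$$
\sum_iB(\mathbf S_i)\operatorname{arsinh}\widehat\beta_0(\mathbf S_i)=\sum_iB(\mathbf S_i)Y_i\ge n^{1/5}/3-C\log^2n .
$$

Hence $\operatorname{arsinh}\|\widehat\beta_0\|_\infty\ge cn^{1/5}/\log^2n$, and (S1) gives $\|\widehat\beta_0\|_{L_2}\ge ch\|\widehat\beta_0\|_\infty\to\infty$.

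## References

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford: Oxford University Press.

Cattaneo, M. D., Feng, Y., and Shigida, B. (2025), "Uniform Estimation and Inference for Nonparametric Partitioning-Based M-Estimators," arXiv:2409.05715.

Crouzeix, M., and Thomée, V. (1987), "The Stability in $L_p$ and $W^1_p$ of the $L_2$-Projection Onto Finite Element Function Spaces," *Mathematics of Computation*, 48, 521–532.

Davydov, O., and Schumaker, L. L. (2002), "On Stable Local Bases for Bivariate Polynomial Spline Spaces," *Constructive Approximation*, 18, 87–116.

de Boor, C., and Jia, R. Q. (1993), "A Sharp Upper Bound on the Approximation Order of Smooth Bivariate pp Functions," *Journal of Approximation Theory*, 72, 24–33.

Douglas, J., Dupont, T., and Wahlbin, L. (1975), "The Stability in $L^q$ of the $L^2$-Projection Into Finite Element Function Spaces," *Numerische Mathematik*, 23, 193–197.

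Giaquinta, M., and Giusti, E. (1982), "On the Regularity of the Minima of Variational Integrals," *Acta Mathematica*, 148, 31–46.

Hastie, T., and Tibshirani, R. (1993), "Varying-Coefficient Models," *Journal of the Royal Statistical Society*, Series B, 55, 757–796.

Huang, J. Z. (2001), "Concave Extended Linear Modeling: A Theoretical Synthesis," *Statistica Sinica*, 11, 173–197.

Huang, J. Z. (2003), "Local Asymptotics for Polynomial Spline Regression," *The Annals of Statistics*, 31, 1600–1635.

Huang, J. Z., and Su, Y. (2021), "Asymptotic Properties of Penalized Spline Estimators in Concave Extended Linear Models: Rates of Convergence," *The Annals of Statistics*, 49, 3383–3407.

Kim, M., and Wang, L. (2020), "Generalized Spatially Varying Coefficient Models," *Journal of Computational and Graphical Statistics*, DOI: 10.1080/10618600.2020.1754225.

Lai, M. J., and Schumaker, L. L. (2007), *Spline Functions on Triangulations*, Cambridge: Cambridge University Press.

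Lai, M. J., and Wang, L. (2013), "Bivariate Penalized Splines for Regression," *Statistica Sinica*, 23, 1399–1417.

Mu, J., Wang, G., and Wang, L. (2018), "Estimation and Inference in Spatially Varying Coefficient Models," *Environmetrics*, 29, e2485.

Pinelis, I. (1994), "Optimum Bounds for the Distributions of Martingales in Banach Spaces," *The Annals of Probability*, 22, 1679–1706.

"Sup-Norm Convergence Rates of Nonparametric Least Squares Estimators via Local Perturbations" (2026), arXiv:2612.09358.

von Golitschek, M., and Schumaker, L. L. (2002), "Bounds on Projections Onto Bivariate Polynomial Spline Spaces With Stable Local Bases," *Constructive Approximation*, 18, 241–254.
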